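# Experience Replay Can Destabilise Expert-Guided Policy Gradient for LQR with an Exact Critic and an Optimal Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Manna, Naha and Adib Yaghmaie add a behavioural cloning term to the linear quadratic regulator (LQR) cost. Under a curvature condition, they prove that exact gradient descent keeps every gain stabilising and converges linearly. Their algorithm, however, draws the actor's states from a replay buffer. We determine which buffer capacities preserve the guarantee, assuming an exact critic and a buffer that mixes equally the stationary distributions of the last $N$ gains. We construct two-input plants that satisfy all of their hypotheses, with an optimal expert and a loss whose condition number on the working region is arbitrarily close to one. On these plants, replaying the whole history produces a non-stabilising gain for every sufficiently small step size $\eta$. Plants of the same kind make the iterates follow, to any accuracy, any continuous path in a two-dimensional disc of gains that starts near, but not at, the optimum. A capacity rule $N(\eta)$ preserves stability for small $\eta$ on every instance satisfying the hypotheses if and only if $\eta N(\eta)\to0$. Our plants have a large state dimension, which we do not bound.

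## 1 Introduction

Policy gradient methods are attractive in control partly because they preserve stability. The LQR cost diverges at the boundary of the stabilising set, so small descent steps cannot cross it (Fazel et al., 2018). Practical actor–critic methods use a different direction. They differentiate the current critic at states collected by earlier policies (Lillicrap et al., 2016; Fujimoto et al., 2018).

Expert demonstrations might be expected to make this difference harmless, since a strong cloning term pulls the actor towards a good policy. Manna et al. (2025) combine cloning and replay in their algorithm EDORL. They prove stability and linear convergence for exact gradient descent on the regularised loss, and leave the complete algorithm to future work.

In this paper, we ask whether their theorem survives when replay is included and everything else remains exact. Our contributions are as follows.

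1. We show that the loss does not control the replay iterates. Take any continuous path in a fixed disc of gains, starting near but not at the optimum. There is an instance with an optimal expert and an almost isotropic quadratic loss on the working region whose iterates follow this path, for small steps and a buffer that keeps the whole history (Theorem 1).
2. We construct one such instance on which every sufficiently small step size leads to a non-stabilising gain. The instance can be chosen with its initial gain arbitrarily close to the optimum (Theorem 2).
3. We prove that the stability guarantee extends to a capacity rule $N(\eta)$ exactly when $\eta N(\eta)\to0$. In that case linear convergence also holds (Theorem 3 and Corollary 1).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 describes the replay update and our plants, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

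## 2 Related Work

The uncorrected off-policy actor update goes back to Degris et al. (2012) and Silver et al. (2014). Imani et al. (2018) and Liu et al. (2019) give finite examples in which it fails to find the best policy. Those examples use a fixed behaviour policy and states that share a parameter. In ours, the state is fully measured and all replayed data come from the learner's own earlier gains.

**Convergence with replay.** Di Castro Shashua et al. (2022) analyse an actor–critic method with a fixed capacity and vanishing steps. Zheng et al. (2026) treat likelihood-ratio estimators with a slowly growing buffer. Our Theorem 3 is a sufficient condition in the same spirit, proved by a standard delayed-gradient argument (compare Gürbüzbalaban et al., 2017). The new part of Corollary 1 is necessity.

**Loss of stability in linear quadratic learning.** Known mechanisms include singular excitation in continuous time (Liu, 2026), interaction between players (arXiv:2612.18251), and a critic that has not converged (arXiv:2612.43293). Our examples have one learner, positive definite noise and an exact critic. They exploit the classical fact that the harmonic conjugate of a bounded function can be unbounded (Garnett, 1981).

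## 3 Preliminaries

### 3.1 Notation

We write $\rho(\cdot)$ for the spectral radius, $\mathbb D$ for the open unit disc and $\mathbb T$ for the unit circle. Plant time is $k$ and the iteration index is $t$.

A complex matrix is identified with the real matrix obtained by replacing each entry $a+ib$ by $\begin{pmatrix}a&-b\\ b&a\end{pmatrix}$. This also applies to covariance matrices. The identification preserves products and turns the adjoint $*$ into the transpose. For $\kappa\in\mathbb C$, let $[\kappa]=(\kappa,0,\dots,0)$. This is a real gain with two rows, and $\|[\kappa]\|_F=\sqrt2|\kappa|$.

### 3.2 LQR with Behavioural Cloning

Consider $x_{k+1}=Ax_k+Bu_k+w_k$ with policy $u_k=Kx_k+z_k$, where $w$ and $z$ are independent Gaussian white noises. Let $\Omega$ be the covariance of $Bz_k+w_k$. Put $F_K=A+BK$ and $\mathcal K=\{K:\rho(F_K)<1\}$. For $K\in\mathcal K$, let $J(K)$ be the stationary mean of $\frac12(x^\top R_xx+u^\top R_uu)$, and define

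$$
\Sigma_K=F_K\Sigma_KF_K^\top+\Omega,\qquad P_K=R_x+K^\top R_uK+F_K^\top P_KF_K,\qquad E_K=R_uK+B^\top P_KF_K .
$$

Then $\nabla J(K)=E_K\Sigma_K$. Let $G$ be the second moment of the demonstrated states, and $M$ the cross-moment of the cloned actions and those states. Up to a constant, the EDORL loss with weight $\alpha>0$ is

$$
f(K)=J(K)+\tfrac\alpha2\operatorname{Tr}(KGK^\top)-\alpha\operatorname{Tr}(KM^\top).
$$

An instance consists of these data and an initial gain $K^0\in\mathcal K$. We call it *admissible* if it satisfies the following hypotheses of Manna et al.

**Assumption 1 (Regularity and coverage).** $R_x,R_u,\Omega\succ0$, and $G\succeq\sigma I$ with $\sigma>0$.

**Assumption 2 (Working region and curvature).** For some $r>0$, a compact convex set $\mathcal C\subset\mathcal K$ contains the closed $r$-neighbourhood of $\mathcal K_0=\{K\in\mathcal K:f(K)\le f(K^0)\}$. Moreover,

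$$
\mu:=\alpha\sigma-\max_{\mathcal C}\max\{0,-\lambda_{\min}(\nabla^2J)\}>0 .
$$

Put $L=\max_{\mathcal C}\|\nabla^2J\|_2+\alpha\|G\|_2$, $\Gamma_0=\max_{\mathcal K_0}\|\nabla f\|_F$ and $f^*=\min f$. Manna et al. prove that $f$ is $L$-smooth on $\mathcal C$ and that

$$
\|\nabla f(K)\|_F^2\ge2\mu\,(f(K)-f^*),\qquad K\in\mathcal C. \tag{1}
$$

They deduce that gradient descent with $\eta\le1/L$ and $\eta\Gamma_0\le r$ stays in $\mathcal K_0$ and contracts $f-f^*$ by the factor $1-\eta\mu$ at each step.

## 4 Actor Updates with Experience Replay

### 4.1 Problem Setup

The exact action-value function satisfies $\nabla_uQ^K(x,Kx)=E_Kx$. If the states come from the stationary distribution of an earlier gain $K'$, the expected actor direction is therefore

$$
g(K',K)=E_K\Sigma_{K'}+\alpha(KG-M).
$$

For a capacity $N\in\mathbb N\cup\{\infty\}$, let $\mathcal B_t=\{s\ge0:t-N<s\le t\}$. We study

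$$
K^{t+1}=K^t-\frac{\eta}{|\mathcal B_t|}\sum_{s\in\mathcal B_t}g(K^s,K^t), \tag{2}
$$

stopped at the first non-stabilising gain. The case $N=1$ is the update analysed by Manna et al. The case $N=\infty$ models their Algorithm 1, which never discards data. Equation (2) has no critic error, sampling error or mixing transient.

Our counterexamples lie in a class that is especially favourable to their theorem.

**Definition 1.** Let $0<\varepsilon\le1/8$. An admissible instance with two inputs is *$\varepsilon$-ideal* if:

- the gain $0$ is stabilising, minimises $J$, and is the expert, so that $M=0$;
- $G=I$, $\alpha=1$ and $\|K^0\|_F\le1/8$;
- $\mathcal C=\{\|K\|_F\le1/2\}$, $r=1/4$, and $\|\nabla^2J\|_2\le\varepsilon$ on $\mathcal C$.

On such an instance $1-\varepsilon\le\mu\le L\le1+\varepsilon$. One exact gradient step of size $1/L$ multiplies $f-f^*$ by at most $2\varepsilon$.

### 4.2 A Family of Plants

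A *design* consists of a polynomial $T(\zeta)=\sum_{l=1}^dT_l\zeta^l$, distinct points $\zeta_1,\dots,\zeta_p\in\mathbb T$, and weights $\nu_1,\dots,\nu_p>0$. For $0<\delta<1$, it defines a plant with one complex input $u$, oscillators $\xi\in\mathbb C^p$ and a shift register $y\in\mathbb C^d$:

$$
\xi_j^+=\sqrt{1-\delta}\,\bar\zeta_j\xi_j,\qquad y_1^+=u,\qquad y_{l+1}^+=y_l .
$$

We add process noise with covariance $\delta\operatorname{diag}(\nu_1,\dots,\nu_p,I_d)$ and take $z=0$. The stage cost is $(|u|^2+|\xi|^2+|y|^2)/(2d+2)$. The state is measured in the coordinates

$$
x=C_\delta(\xi,y):=\Big(\sum_j\xi_j+\sum_lT_ly_l,\ \delta\xi_2,\dots,\delta\xi_p,\ \delta y\Big).
$$

Since $C_\delta$ is invertible, this is a fully measured real plant of order $n=2(p+d)$ with $R_x,R_u,\Omega\succ0$. The demonstrations are the $n$ coordinate vectors scaled by $\sqrt n$, each with action $0$. Thus $G=I$ and $M=0$, and we set $\alpha=1$.

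The learner may use any real $2\times n$ gain. All the data are complex matrices, so (2) keeps a complex initial gain complex.

## 5 Theoretical Analysis

### 5.1 The Replay Direction

Let $F_y$ be the block of the closed-loop matrix that maps $y$ to $y^+$. Put $S_\kappa(\zeta)=1/(1-\kappa T(\zeta))$.

**Lemma 1 (The limit $\delta=0$).** For every design and $0<\delta<1$, the gain $0$ is stabilising and minimises $J$. The functions $J(K)$ and $g(K',K)$ extend real-analytically to $\delta=0$ at all real gains with $\rho(F_y)<1$.

At $\delta=0$, for complex gains $K',K$ with first entries $\kappa',\kappa$, we have $\det(I-\zeta F_y)=1-\kappa T(\zeta)$ and $g(K',K)=K+[\psi(\kappa',\kappa)]$, where

$$
\psi(\kappa',\kappa)=\sum_j\nu_j|S_{\kappa'}(\zeta_j)|^2\Big(\kappa'\,\overline{S_\kappa(\zeta_j)}+(\kappa-\kappa')\big(|S_\kappa(\zeta_j)|^2+H_j(\kappa)\big)\Big), \tag{3}
$$

$$
H_j(\kappa)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|S_\kappa(\zeta_je^{i\theta})|^2-|S_\kappa(\zeta_j)|^2}{1-e^{i\theta}}\,d\theta .
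$$

*Proof.* See Appendix A.

The singular integral $H_j$ can be large while $S_\kappa$ stays bounded. We can therefore shrink the weights $\nu_j$, which flattens $J$, and still keep $\psi$ of order one.

All our polynomials approximate $T_\circ(\zeta)=\zeta/(2-\zeta)$ on $\mathcal X=\overline{\mathbb D}\cup\{|\zeta-1|\le1/2\}$. On $\mathbb T$ we have $|T_\circ|\le1$, with equality only at $1$. Fix a closed arc $\mathcal I\subset\mathbb T\setminus\{i\}$ with $1$ in its interior. Fix a closed disc $\Delta$ about $0$, of radius greater than one, such that $|\kappa T_\circ(\zeta)|$ has supremum below one on $\Delta\times(\mathbb T\setminus\mathcal I)$. Split (3) as

$$
\psi=\psi^{\rm reg}+\int_{\mathcal I}|S_\kappa(\zeta)|^2\,\phi_\zeta\,\frac{|d\zeta|}{2\pi},\qquad 
\phi_\zeta(\kappa',\kappa)=(\kappa-\kappa')\sum_j\frac{\nu_j|S_{\kappa'}(\zeta_j)|^2}{1-\bar\zeta_j\zeta}. \tag{4}
$$

If the $\zeta_j$ lie outside $\mathcal I$, then $\psi^{\rm reg}$ uses only values of $T$ outside $\mathcal I$. It is then defined on all of $\Delta^2$ when $T$ is close to $T_\circ$.

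**Lemma 2 (Realisation of rotational fields).** Let $\omega:\Delta^2\to\mathbb R$ be continuous with $\omega(\cdot,0)=0$. There is a sequence of designs along which

$$
\sup_{\mathcal X}|T-T_\circ|\to0,\qquad\max_j|\zeta_j-i|\to0,\qquad\sum_j\nu_j\to0,
$$

and $\psi^{\rm reg}(\kappa',\kappa)\to i\,\omega(\kappa',\kappa)(\kappa-\kappa')$ uniformly on $\Delta^2$.

*Proof.* See Appendix B.

The cost difference identity of Fazel et al. (2018) explains the form of this limit. It ties $J(K')-J(K)$ to the component of $E_K\Sigma_{K'}$ along $K'-K$. The fields in Lemma 2 are perpendicular to that direction.

### 5.2 Stability Analysis

**Theorem 1 (Replay can follow any path).** Let $0<\varepsilon\le1/8$, and let $\gamma:[0,\tau_*]\to\mathbb D$ be continuous with $0<|\gamma(0)|\le1/12$. There exist an $\varepsilon$-ideal instance with $K^0=[\gamma(0)]$ and a number $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $N\ge\tau_*/\eta$, the iterates (2) satisfy

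$$
\|K^t-[\gamma(\eta t)]\|_F\le\varepsilon,\qquad 0\le t\le\tau_*/\eta .
$$

*Proof.* See Appendix C.

Theorem 1 concerns paths that stay away from the stability boundary. Near the boundary the critic diverges and dominates the update. The next theorem is proved by making this divergence push the gain outwards.

**Theorem 2 (Loss of stability for all small steps).** For every $0<\varepsilon\le1/8$, there exist an $\varepsilon$-ideal instance with $\|K^0\|_F\le\varepsilon$ and a number $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $N\ge\varepsilon/\eta$, the iterates (2) satisfy

$$
\rho(A+BK^t)\ge1\quad\text{for some }t\le\varepsilon/\eta .
$$

In particular, this holds for $N=\infty$.

*Proof.* See Appendix D.

For the converse, let $\ell$ be a Lipschitz constant of $K'\mapsto E_K\Sigma_{K'}$ on $\mathcal C$, uniform in $K\in\mathcal C$. It is finite because the map is analytic and $\mathcal C$ is compact and convex.

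**Theorem 3 (Short buffers).** On an admissible instance, suppose that $6\eta N(L+\ell)\le1$ and $2\eta\Gamma_0\le r$. Then every iterate of (2) lies in $\mathcal K_0$, and

$$
f(K^t)-f^*\le(1-\tfrac34\eta\mu)^t\,(f(K^0)-f^*).
$$

**Corollary 1 (Exact capacity threshold).** For a rule $\eta\mapsto N(\eta)$, the following are equivalent.

(i) On every admissible instance, all iterates of (2) are stabilising for every sufficiently small $\eta$.

(ii) $\eta N(\eta)\to0$ as $\eta\to0$.

*Proof.* See Appendix E for both statements.

**Remark 1 (The weight and the demonstrations).** Any $\alpha>0$ can be used in Theorems 1 and 2, by multiplying the stage cost by $\alpha$ and dividing the step size by $\alpha$.

The instability also occurs when $G$ is the expert's stationary covariance $\Sigma_0$ and $\alpha=1/\sum_j\nu_j$. In that case $\alpha G\to\operatorname{diag}(1,0,\dots,0)$ as $\delta\to0$, so the limiting trajectory and the argument of Appendix D are unchanged. We do not claim Assumption 2 for this variant.

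## 6 Conclusion

For the expected update (2), the stability theorem of Manna et al. extends precisely to capacities that are $o(1/\eta)$. Beyond that range, their hypotheses do not prevent instability, even with an optimal expert, an exact critic and arbitrarily small steps. A guarantee for longer buffers needs a further hypothesis or a modified update.

These are worst-case results. Our plants are large, mix slowly, and have badly conditioned $R_x$ and $\Omega$, so they do not contradict the good performance reported on benchmarks. The smallest state dimension that allows instability remains open.

## Appendix A. Proof of Lemma 1

A tilde denotes a matrix in the coordinates $(\xi,y)$. Thus $\tilde K=KC_\delta=(K_\xi,K_y)$ and

$$
E_K\Sigma_{K'}=\tilde E_K\tilde\Sigma_{K'}C_\delta^* .
$$

The closed-loop matrix $\tilde F$ is block triangular, with diagonal blocks $D=\sqrt{1-\delta}\operatorname{diag}(\bar\zeta_j)$ and $F_y$. For $\delta>0$, a gain is therefore stabilising exactly when $\rho(F_y)<1$. We use the same condition to define stability at $\delta=0$. For a complex gain, $F_y$ is a companion matrix and $\det(I-\zeta F_y)=1-\sum_l(K_y)_l\zeta^l$.

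*Step 1 (optimality).* At $K=0$ the block $F_y$ is nilpotent. Under any stabilising gain, each $y_l$ is an earlier input plus noise independent of that input. Hence

$$
J(K)=J(0)+\tfrac12\mathbb E|u|^2 . \tag{5}
$$

*Step 2 (analytic extension).* We have $\tilde\Sigma_{\xi\xi}=\operatorname{diag}(\nu_j)$ for every $\delta$. The input does not reach $\xi$, so $\tilde E$ involves only the blocks $\tilde P_{yy}$ and $\tilde P_{y\xi}$ of $\tilde P$. The block Lyapunov equations give $\tilde\Sigma_{y\xi}$ and then $\tilde\Sigma_{yy}$ by inverting, respectively,

$$
X\mapsto X-F_yXD^*,\qquad X\mapsto X-F_yXF_y^* . \tag{6}
$$

They give $\tilde P_{yy}$ and then $\tilde P_{y\xi}$ by inverting the adjoint operators in the reverse order. These operators remain invertible at $\delta=0$ if $\rho(F_y)<1$. So $\tilde\Sigma$, $\tilde E$, $J$ and $g$ extend analytically. This step applies to all real gains.

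*Step 3 (the formula).* Let $\delta=0$, and let $\mathbf c$ be the first and only nonzero row of $C_0$. Then $\tilde K=\kappa\mathbf c$, which gives the determinant formula, and $\psi=\tilde E_K\tilde\Sigma_{K'}\mathbf c^*$.

Let $v_j$ have $\xi$ equal to the $j$th unit vector and $y_l=\kappa'S_{\kappa'}(\zeta_j)\zeta_j^l$. Then $\mathbf cv_j=S_{\kappa'}(\zeta_j)$ and $\tilde F_{K'}v_j=\bar\zeta_jv_j$. By uniqueness in Step 2,

$$
\tilde\Sigma_{K'}=\sum_j\nu_jv_jv_j^* . \tag{7}
$$

Write $S_\kappa=\sum_ka_k\zeta^k$. The sequence $(a_k)$ is the closed-loop response of the input to a unit perturbation of $u_0$. Let $(u_k)$ be the noise-free input sequence from an initial state $v$ under $K$. Expand $\tilde P$ as a series in $\tilde Ev=R_u\tilde Kv+\tilde B^*\tilde P\tilde Fv$. Each input is charged once directly and $d$ times in the register, so

$$
\tilde E_Kv=\sum_{k\ge0}\bar a_ku_k . \tag{8}
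$$

This passes from $\delta>0$ to $\delta=0$ because the impulse response decays geometrically and the inputs are bounded.

Starting from $v_j$ under $K'$, the first measured coordinate has generating function $O'=S_{\kappa'}(\zeta_j)/(1-\bar\zeta_j\zeta)$, and the input has generating function $\kappa'O'$. Under $K$, the function $U=\sum_k u_k\zeta^k$ therefore solves $U=\kappa\big(O'+T(U-\kappa'O')\big)$. Hence $U=O'\big(\kappa'+(\kappa-\kappa')S_\kappa\big)$, and (8) gives

$$
\tilde E_Kv_j=S_{\kappa'}(\zeta_j)\Big(\kappa'\,\overline{S_\kappa(\zeta_j)}+(\kappa-\kappa')\sum_{k\ge l\ge 0}\bar a_ka_l\bar\zeta_j^{\,k-l}\Big).
$$

With $\Phi(\theta)=|S_\kappa(\zeta_je^{i\theta})|^2$, the double sum equals $\sum_{m\ge0}\frac1{2\pi}\int\Phi(\theta)e^{im\theta}d\theta$. Write $\Phi=\Phi(0)+(\Phi-\Phi(0))$ and sum the finite geometric series. By the Riemann–Lebesgue lemma, the limit is $\Phi(0)+H_j(\kappa)$. Together with (7), this proves (3). ∎

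## Appendix B. Proof of Lemma 2

Let $\mathcal O$ be an open disc of small radius $\varrho$ about $T_\circ(i)$.

*Step 1 (a dense family).* The functions $|1-\kappa'b'|^{-2}|1-\kappa b|^{-4}$ with $b,b'\in\mathcal O$ span a dense subspace of $C(\Delta^2;\mathbb R)$. To see this, suppose a signed measure annihilates them. Its integral against them is real-analytic in $(b',b)$ on the bidisc whose radius is the reciprocal of the radius of $\Delta$. It vanishes on $\mathcal O^2$, and hence on the whole bidisc. Its Taylor coefficients at the origin are positive multiples of the moments of the measure in $\kappa',\bar\kappa',\kappa,\bar\kappa$. By the Stone–Weierstrass theorem, the measure is zero.

Since $\omega(\cdot,0)=0$, the functions $|\kappa|^2\omega/(|\kappa|^2+1/m)$ converge uniformly to $\omega$ as $m\to\infty$. So $\omega$ is within $\varrho$ of a finite sum

$$
\sum_{j=1}^p\frac{c_j|\kappa|^2}{|1-\kappa'b_j'|^2\,|1-\kappa b_j|^4},\qquad p\ge1,\quad c_j\in\mathbb R\setminus\{0\},\quad b_j,b_j'\in\mathcal O. \tag{9}
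$$

*Step 2 (the function $T$).* Choose distinct $\zeta_j\in\mathbb T$ within $\varrho$ of $i$, with $T_\circ(\zeta_j)\in\mathcal O$. Put $z_j=\bar\zeta_j\zeta$ and $s_j=\operatorname{sgn}c_j$. For $0<\beta'<\beta$, define

$$
T(\zeta)=T_\circ(\zeta)+\sum_jz_j\left[\frac{(b_j-T_\circ(\zeta_j))\,\beta}{1+\beta-z_j}+\beta\,(1+\beta'-z_j)^{is_j}+\frac{(b_j'-b_j)\,\beta'}{1+\beta'-z_j}\right],
$$

using the principal branch. On $\mathcal X$ we have $\operatorname{Re}z_j\le1$, with equality only at $\zeta_j$. So $T$ is holomorphic near $\mathcal X$, and $T(0)=0$.

The powers have modulus at most $e^{\pi/2}$. The factors $\beta/(1+\beta-z_j)$ and $\beta'/(1+\beta'-z_j)$ have modulus at most one, and tend to zero away from $\zeta_j$ as $\beta\to0$. For small $\beta$ it follows that

$$
\sup_{\mathcal X}|T-T_\circ|\le7\varrho,\qquad T(\zeta_j)=b_j'+O(\beta).
$$

For small $\varrho$, the function $S_\kappa$ is then bounded on $\mathbb T\setminus\mathcal I$, uniformly in $\kappa\in\Delta$, $\beta$ and $\beta'$.

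*Step 3 (the singular integral).* Fix $\beta$, let $\beta'\to0$, and put $\Lambda=\log(1/\beta')$. Fix $\theta_0\in(0,1)$ smaller than half of every distance between two of the $\zeta_j$, and between a $\zeta_j$ and $\mathcal I$. Let $H_j^{\rm reg}$ be $H_j$ with the term $|S_\kappa(\zeta_je^{i\theta})|^2$ omitted on $\mathcal I$.

The range $|\theta|\ge\theta_0$ contributes $O(1)$ to $H_j^{\rm reg}$. So does $|\theta|\le\beta'$, because $T'=O(1/\beta')$. In the remaining range, $\log(1+\beta'-e^{i\theta})=\log(-i\theta)+O(|\theta|+\beta'/|\theta|)$. Consequently,

$$
T(\zeta_je^{i\theta})=\hat b_j+\beta e^{s_j\operatorname{sgn}(\theta)\pi/2}\,|\theta|^{is_j}+O_\beta\big(|\theta|+\beta'/|\theta|\big),
$$

where $\hat b_j=b_j+O(\beta)$ does not depend on $\theta$ or $\beta'$.

Now $(1-e^{i\theta})^{-1}=i/\theta+O(1)$. The remainders contribute $O_\beta(1)$, and the constant $|S_\kappa(\zeta_j)|^2$ integrates to zero against $i/\theta$. On each side of $0$, the main term is periodic in $\log|\theta|$. For $|a|>|b|$, the mean of $|a-be^{i\varphi}|^{-2}$ over $\varphi$ is $1/(|a|^2-|b|^2)$. Therefore, uniformly in $\kappa\in\Delta$,

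$$
\begin{aligned}
H_j^{\rm reg}(\kappa)&=\frac{i\Lambda}{2\pi}\left[\frac1{|1-\kappa\hat b_j|^2-\beta^2|\kappa|^2e^{s_j\pi}}-\frac1{|1-\kappa\hat b_j|^2-\beta^2|\kappa|^2e^{-s_j\pi}}\right]+O_\beta(1)\\
&=\frac{is_j\Lambda\beta^2\sinh\pi}{\pi}\left[\frac{|\kappa|^2}{|1-\kappa b_j|^4}+O(\beta)\right]+O_\beta(1).
\end{aligned}
$$

*Step 4 (the weights).* Set $\nu_j=\pi|c_j|/(\Lambda\beta^2\sinh\pi)$. These weights tend to zero with $\beta'$, so the bounded terms of (3) disappear in the limit. What remains of $\psi^{\rm reg}$ is $i(\kappa-\kappa')$ times (9), up to $O(\beta)$. Choose $\beta$, and then $\beta'$, so that the total error and $\sum_j\nu_j$ are both below $\varrho$.

By Runge's theorem, $T$ is a limit of polynomials uniformly on a neighbourhood of $\mathcal X$, and hence in $C^1(\mathbb T)$. We may remove their constant terms because $T(0)=0$. Since $\psi^{\rm reg}$ depends continuously on $T\in C^1(\mathbb T)$, we can replace $T$ by such a polynomial. Letting $\varrho\to0$ gives the required sequence. ∎

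## Appendix C. Proof of Theorem 1

Call a design *late* if it is sufficiently far along a sequence given by Lemma 2.

**Lemma 3 (The hypotheses hold).** For a late design, all sufficiently small $\delta>0$ and any $\|K^0\|_F\le1/8$, the instance is $\varepsilon$-ideal.

*Proof.* At $\delta=0$, a real gain in $\mathcal C$ acts only through its first $2\times2$ block $\kappa$, and $\|\kappa\|_2\le1/2$. The filter $\mathsf T$ with transfer function $T$ has gain at most $3/2$. By the small-gain theorem, $\rho(F_y)<1$. The stationary input is

$$
u=\sum_{m\ge0}(\kappa\mathsf T)^m\kappa\sum_j\xi_j .
$$

This series and its first two derivatives in $\kappa$ have mean square at most an absolute constant times $\sum_j\nu_j$. By (5), $\|\nabla^2J\|_2\le\varepsilon/2$ on $\mathcal C$ for a late design. By Lemma 1 and compactness, stability and the bound $\varepsilon$ hold on $\mathcal C$ for small $\delta>0$.

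Since $0$ minimises $J$, every $K\in\mathcal K_0$ satisfies

$$
\|K\|_F^2\le2\,(f(K^0)-J(0))\le(1+\varepsilon)\|K^0\|_F^2\le1/16 .
$$

So $r=1/4$ is valid, and $\mu\ge1-\varepsilon$. ∎

Until the buffer fills, (2) is a discretisation of the *replay flow*

$$
\dot K(\tau)=-\int_0^1g\big(K(\theta\tau),K(\tau)\big)\,d\theta . \tag{10}
$$

For locally Lipschitz $g$, Picard iteration in the supremum norm gives a unique solution. It continues for as long as it stays in a compact subset of the domain.

**Lemma 4 (Tracking).** Let $K(\cdot)$ solve (10) on $[0,\tau_1]$. Suppose $g$ and $\hat g$ are Lipschitz on $\mathcal V^2$, where $\mathcal V$ is a compact neighbourhood of the path, and $\|\hat g-g\|\le\varrho$ there. For small $\varrho$ and $\eta$, the flow of $\hat g$ from $K(0)$ stays within $C\varrho$ of $K(\tau)$. Its full-history iterates stay within $C(\varrho+\eta)$ of $K(\eta t)$ for $\eta t\le\tau_1$. The constant $C$ does not depend on $\hat g$.

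*Proof.* Let $\ell_g$ be the Lipschitz constant of $g$. The path is Lipschitz, so a Riemann sum estimate shows that $K(\eta t)$ satisfies (2) up to $O(\eta^2)$. While the iterates remain in $\mathcal V$, the largest error $d_t$ up to step $t$ satisfies

$$
d_{t+1}\le(1+2\ell_g\eta)\,d_t+\eta\varrho+O(\eta^2).
$$

Grönwall's inequality gives the bound, which in turn keeps the iterates in $\mathcal V$. The same argument applies to the flow. ∎

Next consider (10) in $\mathbb C$ with

$$
g_\omega(\kappa',\kappa)=\kappa+i\,\omega(\kappa',\kappa)(\kappa-\kappa').
$$

For $\omega\equiv1$, the solution is the entire series $\sum_m c_m\tau^m$ with $(m+1)c_{m+1}=-(1+\frac{im}{m+1})c_m$. It begins $c_0(1-\tau+\frac{2+i}4\tau^2+\cdots)$. For $c_0\ne0$, it has nonzero speed and curvature at $\tau=0$.

Call a path *generic* if it agrees with this solution near $\tau=0$, is $C^2$ with nonzero velocity, avoids $0$, has no straight piece, and has finitely many self-intersections. Every continuous path with $\gamma(0)\ne0$ is a uniform limit of generic paths with the same starting point. To obtain one, follow the series briefly and then continue along a smooth approximation in general position.

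**Lemma 5 (Steering).** Every generic path $\gamma:[0,\tau_*]\to\mathbb C$ solves (10) for some $g_\omega$, where $\omega:\mathbb C^2\to\mathbb R$ is locally Lipschitz and $\omega(\cdot,0)=0$.

*Proof.* Choose $0=\tau_0<\tau_1<\dots<\tau_q=\tau_*$ such that $\gamma$ is injective on each $[\tau_{m-1},\tau_{m+1}]$ and $\omega_1\equiv1$ works on $[0,\tau_1]$. Suppose that $\omega_m$ works on $[0,\tau_m]$. The residual

$$
R(\tau)=\dot\gamma(\tau)+\int_0^1g_{\omega_m}\big(\gamma(\theta\tau),\gamma(\tau)\big)\,d\theta
$$

is Lipschitz and vanishes on $[0,\tau_m]$.

Let $\chi$ be the distance to $\gamma([0,\tau_{m-1}])$, and put $d_\theta=\gamma(\tau)-\gamma(\theta\tau)$. For $\tau\in[\tau_m,\tau_{m+1}]$, define a real-linear operator on $\mathbb C$ by

$$
\mathsf G_\tau b=\int_0^1\chi(\gamma(\theta\tau))\operatorname{Re}(\bar b\,d_\theta)\,d_\theta\;d\theta .
$$

It is positive definite, because $\chi>0$ at all but finitely many points of the non-straight arc $\gamma([\tau_{m-1},\tau_m])$.

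Set $b(\gamma(\tau))=0$ on $[\tau_{m-1},\tau_m]$ and $b(\gamma(\tau))=\mathsf G_\tau^{-1}(iR(\tau))$ on $[\tau_m,\tau_{m+1}]$. This is a Lipschitz function on an embedded arc, so it has a Lipschitz extension to $\mathbb C$. Put

$$
\omega_{m+1}(\kappa',\kappa)=\omega_m(\kappa',\kappa)+\chi(\kappa')\operatorname{Re}\big(\overline{b(\kappa)}\,(\kappa-\kappa')\big).
$$

Along the path, the new term vanishes before $\tau_{m-1}$ because $\chi=0$. It vanishes on $[\tau_{m-1},\tau_m]$ because $b=0$. On $[\tau_m,\tau_{m+1}]$ it adds $i\,\mathsf G_\tau b=-R$ to the residual. This completes the induction. Finally, multiply $\omega_q$ by a Lipschitz function of $\kappa$ that equals one on the path and zero at the origin. ∎

*Proof of Theorem 1.* Replace $\gamma$ by a nearby generic path in $\mathbb D$. Take $\omega$ from Lemma 5 and designs from Lemma 2. On each compact subset of $\mathbb D$, late designs have $|\kappa|\sup_{\mathbb T}|T|$ uniformly below one. Those gains are stable, and the integral in (4) is $O(\sum_j\nu_j)$. Thus $\kappa+\psi\to g_\omega$ uniformly near the path.

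By Lemma 4, the flow at $\delta=0$ is as close to $[\gamma]$ as we wish for a late design. Fix that design. By Lemmas 1 and 4, the iterates are as close to this flow as we wish for all small $\delta$ and $\eta$. Fix $\delta$ small enough for Lemma 3 as well. Since $N\ge\tau_*/\eta$, no data are discarded during the steps in question. ∎

## Appendix D. Proof of Theorem 2

Let $\mathcal A=\{v\ne0:\pi/4<\arg v<5\pi/12\}$. This is an open convex cone on which $\operatorname{Re}v>|v|/4$.

*Step 1 (the target path).* Put $\tau_*=\varepsilon/2$. Choose a generic path with

$$
\gamma(0)=\varepsilon/2,\qquad|\gamma|<1\text{ on }[0,\tau_*),\qquad\gamma(\tau_*)=1,\qquad\dot\gamma(\tau_*)\in\mathcal A .
$$

Let it spend almost all of its time near $\kappa_\circ=\frac34+\frac i2\in\mathbb D$. Since $-(1-\kappa_\circ)/(1+i)=(1+3i)/8\in\mathcal A$, we can arrange that

$$
-\frac1{1+i\zeta}\int_0^1\frac{1-\gamma(\theta\tau_*)}{|1-\gamma(\theta\tau_*)T_\circ(i)|^2}\,d\theta\in\mathcal A \tag{11}
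$$

at $\zeta=1$. Choose $\mathcal I$ so short that (11) holds on all of $\mathcal I$. Take $\omega$ from Lemma 5 and designs from Lemma 2.

*Step 2 (the flow at $\delta=0$ reaches the boundary).* By (4), this flow is $[\kappa(\tau)]$, where

$$
\dot\kappa=V+\int_{\mathcal I}|S_\kappa(\zeta)|^2X(\zeta)\,\frac{|d\zeta|}{2\pi}. \tag{12}
$$

Here $V=-\kappa-\int_0^1\psi^{\rm reg}\,d\theta$ and $X(\zeta)=-\int_0^1\phi_\zeta\,d\theta$, with both integrands evaluated at $(\kappa(\theta\tau),\kappa(\tau))$. Put $v_0=\frac12\operatorname{Re}\dot\gamma(\tau_*)$. Choose a small $\varepsilon_1\le\varepsilon/4$, and set $\varepsilon_2=\varepsilon_1\min\{1,v_0\}/100$. Late designs then have three properties.

**(a)** Suppose $|\tau-\tau_*|\le\varepsilon_1$ and $|\kappa(s)-\gamma(\min\{s,\tau_*\})|\le\varepsilon_1$ for all $s\le\tau$. Then $V\in\mathcal A$, $\operatorname{Re}V\ge v_0$, and $X(\zeta)\in\mathcal A$ on $\mathcal I$.

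Indeed, Lemma 2 shows that $V$ is close to $\dot\gamma(\tau_*)$ and that $X(\zeta)/\sum_j\nu_j$ is close to the expression in (11).

**(b)** For $|\kappa-1|\le\varepsilon_1$, we have $1-\kappa T(\zeta)=(1-\lambda(\kappa)\zeta)\,q_\kappa(\zeta)$, where $q_\kappa$ has no zero in $\mathcal X$. The derivative of $|\lambda|$ is positive in every direction of $\mathcal A$. If $|\lambda|=1$, then $\bar\lambda$ is interior to $\mathcal I$ and $|\arg(\kappa/\overline{q_\kappa(\bar\lambda)})|<\pi/8$.

For $T_\circ$, these statements hold with $\lambda=(1+\kappa)/2$ and $q_\kappa=2/(2-\zeta)$. Rouché's theorem and Cauchy's estimates transfer them to late designs.

**(c)** If $\operatorname{Re}\kappa\ge1+\varepsilon_2$, then $\rho(F_y)>1$.

For these $\kappa$, the function $T_\circ-1/\kappa$ vanishes at $2/(1+\kappa)\in\mathbb D$. It is bounded away from zero on $\mathbb T$, uniformly in $\kappa$. By Rouché's theorem, $T-1/\kappa$ also vanishes in $\mathbb D$.

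Choose $\tau_1\in(\tau_*-\varepsilon_2,\tau_*)$ with $|\gamma-1|\le\varepsilon_2$ on $[\tau_1,\tau_*]$. As in the proof of Theorem 1, a late design has $|\kappa-\gamma|\le\varepsilon_2$ on $[0,\tau_1]$. Fix such a design, late enough for Lemma 3 as well.

After $\tau_1$, while the hypothesis of (a) holds, (12) gives $\dot\kappa\in\mathcal A$ and $\operatorname{Re}\dot\kappa\ge v_0$. By (c), $\operatorname{Re}\kappa$ can increase by at most $3\varepsilon_2$ while $\kappa$ is stable. The remaining path therefore has length at most $12\varepsilon_2$ and duration at most $3\varepsilon_2/v_0$. So the hypothesis of (a) never fails. The flow reaches a point $\kappa_\partial$ with $\rho(F_y)=1$ at a time $\tau_\partial\le3\varepsilon/4$, and $|\kappa_\partial-1|\le14\varepsilon_2$.

*Step 3 (the update near the boundary).* Put $K_\partial=[\kappa_\partial]$. By (b), the matrix $F_y$ at $K_\partial$ has one simple eigenvalue $\lambda$ on $\mathbb T$, and all others lie in $\mathbb D$. Continue $\lambda$ to complex gains near $K_\partial$ and small $\delta$. Put $h=1-|\lambda|^2$, and let $v=(0,v_y)$ be the corresponding eigenvector of $\tilde F$, normalised by $\mathbf cv=1$. At $\delta=0$ its entries are $(v_y)_l=\kappa\lambda^{-l}$.

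The first operator in (6) stays invertible, because $\bar\lambda\in\mathcal I$ at $K_\partial$ and $\zeta_j\notin\mathcal I$. The second has exactly one eigenvalue near zero, namely the simple eigenvalue $h$, with eigenvector $v_yv_y^*$. It follows that $h\tilde E_K$ extends continuously across the boundary, and that

$$
\tilde\Sigma_K=\frac{\varsigma}{h}\,vv^*+O(1) \tag{13}
$$

for a continuous real function $\varsigma(K,\delta)$. By (7), $\tilde\Sigma_K$ stays bounded at $\delta=0$. Thus $\varsigma(K_\partial,0)=0$, and $\Xi_\partial=\int_0^{\tau_\partial}\tilde\Sigma_{[\kappa(s)]}\,ds$ is finite.

For the full-history iterates, define

$$
\Xi^t=\eta\sum_{s<t}\tilde\Sigma_{K^s},\qquad Y^t=(K^t,\Xi^t,\eta t),\qquad\vartheta_t=\eta/h(K^t),
$$

and put $Y_\partial=(K_\partial,\Xi_\partial,\tau_\partial)$. By (13), for stabilising $K^t$ near $K_\partial$, the update (2) takes the form

$$
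K^{t+1}=K^t+\vartheta_t\,(Z_t+\vartheta_t\varsigma Z_t'), \tag{14}
$$

$$
Z_t=-hK^t-\frac{h\tilde E_{K^t}\,(\Xi^t+O(\eta))\,C_\delta^*}{\eta(t+1)},\qquad Z_t'=-\frac{h\tilde E_{K^t}\,vv^*C_\delta^*}{\eta(t+1)} .
$$

The term $Z_t'$ comes from the current gain's own contribution to the buffer. As $(Y^t,\delta,\eta)\to(Y_\partial,0,0)$, the vectors $Z_t$ and $Z_t'$ converge to limits $[z]$ and $[z']$. We compute these along the flow.

First, $z=\lim h\dot\kappa$. By (b), $h|S_\kappa|^2$ is a Poisson kernel divided by $|q_\kappa|^2$, and it concentrates at $\bar\lambda$. So (12) shows that $z$ is a positive multiple of $X(\bar\lambda)$. By (a), $z\in\mathcal A$.

Second, the input sequence from the state $v$ is $\kappa\lambda^k$. So (8) gives

$$
h\tilde Ev=h\kappa\,\overline{S_\kappa(\bar\lambda)}=\kappa/\overline{q_\kappa(\bar\lambda)} .
$$

By (b), $z'\ne0$ and $|\arg(-z')|<\pi/8$. In particular, $z$ and $z'$ are linearly independent over $\mathbb R$.

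We also have

$$
\mathrm Dh(K_\partial)\big[[z]\big]<0,\qquad\rho(F_y)>1\ \text{ at }[\kappa_\partial+\vartheta z]\text{ for all }\vartheta>0\text{ and }\delta=0. \tag{15}
$$

Property (b) gives the first claim, and gives the second while the ray is within $\varepsilon_1$ of $1$. To leave that disc, the ray must travel at least $86\varepsilon_2$. Its real part then exceeds $1+\varepsilon_2$, and (c) applies.

*Step 4 (the iterates cross the boundary).* We claim that there are constants $\vartheta_-,c,C>0$ and a ball $\mathcal N$ about $Y_\partial$, of radius below $\varepsilon/8$, with the following properties. They hold whenever $\delta$ and $\eta$ are small, $Y^t\in\mathcal N$, and $K^t$ is stabilising.

1. If $\vartheta_t\le\vartheta_-$, then $h(K^{t+1})\le h(K^t)-c\vartheta_t$ and $\|Y^{t+1}-Y^t\|\le C\vartheta_t$.
2. If $\vartheta_t>\vartheta_-$, then $K^{t+1}$ is not stabilising.

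For small $\vartheta_-$, the first property follows from (13), (14), the first part of (15), and $\eta\le\vartheta_t$.

For the second, use the independence of $z$ and $z'$. It implies that the step (14) changes $K_y$ by at least a constant times $\vartheta_t$, whatever the real number $\vartheta_t\varsigma$ is. For a stabilising gain, the entries of $K_y$ are coefficients of a stable characteristic polynomial, so they have modulus at most $2^d$. Hence $K^{t+1}$ is not stabilising when $\vartheta_t$ exceeds some constant $\vartheta_+$. For $\vartheta_t\in[\vartheta_-,\vartheta_+]$, shrinking $\mathcal N$, $\delta$ and $\eta$ makes $K^{t+1}$ uniformly close to $[\kappa_\partial+\vartheta_tz]$. The second part of (15) and compactness then prove the claim.

Apply Lemma 4 up to a time just before $\tau_\partial$. For all small $\delta$ and $\eta$, there is a step $t_0$ at which $K^{t_0}$ is stabilising and

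$$
\|Y^{t_0}-Y_\partial\|+C\,h(K^{t_0})/c<\text{radius of }\mathcal N .
$$

Suppose that $K^{t_0},\dots,K^t$ are all stabilising. By induction, each step between them is of the first kind, $c\sum_{s=t_0}^{t-1}\vartheta_s\le h(K^{t_0})$, and $Y^t\in\mathcal N$. The last coordinate of $Y^t$ then gives $\eta t<7\varepsilon/8$. So, for $\eta\le\varepsilon/8$, a non-stabilising gain appears by step $\varepsilon/\eta$.

A buffer with $N\ge\varepsilon/\eta$ discards nothing before then. Fixing one $\delta>0$ that is also small enough for Lemma 3 completes the proof. ∎

## Appendix E. Proof of Theorem 3 and Corollary 1

Write (2) as $K^{t+1}=K^t-\eta(\nabla f(K^t)+e_t)$, and put $a_t=\|\nabla f(K^t)\|_F$. Assume inductively that $K^0,\dots,K^t\in\mathcal K_0$ and that $\|e_s\|_F\le a_s/2$ for all $s<t$.

For $s<t$ we have $\|K^{s+1}-K^s\|_F\le\frac32\eta a_s$, and hence $a_{s+1}\ge(1-\frac32\eta L)a_s$. Since $\frac32\eta LN\le\frac14$, it follows that $a_s\le2a_t$ for all $s\in\mathcal B_t$. Therefore

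$$
\|e_t\|_F\le\ell\max_{s\in\mathcal B_t}\|K^s-K^t\|_F\le3\ell N\eta\,a_t\le a_t/2 .
$$

The next step has length at most $\frac32\eta\Gamma_0\le r$, so its whole segment lies in $\mathcal C$. Smoothness and $\eta L\le1$ give

$$
f(K^{t+1})\le f(K^t)-\tfrac\eta2a_t^2+\tfrac\eta2\|e_t\|_F^2\le f(K^t)-\tfrac38\eta a_t^2 .
$$

This closes the induction, and (1) gives the stated rate.

For Corollary 1, Theorem 3 shows that (ii) implies (i). If (ii) fails, there is an $\varepsilon\in(0,1/8]$ such that $N(\eta)\ge\varepsilon/\eta$ along a sequence $\eta\to0$. The instance of Theorem 2 then violates (i). ∎
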